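# A Short Proof of Logarithmic Regret for Online Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FOLKLORE algorithm of Agarwal, Kale and Zimmert (2021) is an efficient method for online multiclass logistic regression with regret $O((BR+\ln K)\,dK\ln T)$. We give a self-contained proof of this bound that takes about a page. The main observation is that FOLKLORE shifts the logits of the regularized leader by the gradient of a variance. The bound for one round then says only that this variance is nonnegative. The quadratic lower bound on the loss, originally proved by optimizing over the simplex, follows by averaging one scalar inequality. One coefficient in the algorithm must be corrected, as we show that its printed value can give linear regret. Finally, the proof extends unchanged to give regret scaling with the algebraic dimension of the comparator class, which Agarwal et al. left open.

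## 1. Introduction

Logistic regression turns linear scores into class probabilities. In the online version, a learner sees a feature vector, predicts a distribution over $K$ classes, and pays the log-loss on the label. After $T$ rounds it is compared with the best linear predictor of norm at most $B$, on $d$-dimensional features of length at most $R$.

Online Newton Step (Hazan et al., 2007) has regret logarithmic in $T$ but exponential in $BR$. No proper learner can be both logarithmic in $T$ and polynomial in $BR$ (Hazan et al., 2014). Foster et al. (2018) obtained a logarithmic dependence on both with an improper but expensive mixture predictor. For two classes, Jézéquel et al. (2020) accepted a linear dependence on $BR$ in exchange for a fast algorithm, AIOLI. Agarwal et al. (2021) achieved this trade-off for every $K$ with FOLKLORE, whose regularizer has a linear term chosen to equalize the cost of the $K$ labels.

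| Step | Agarwal et al. (2021) | This paper |
|---|---|---|
| The surrogate lies below the loss | KKT conditions on the simplex, reduction to two classes, case analysis in two variables | Average one scalar inequality |
| The cost of one round | Decomposition into dual norms, Kronecker trace identities for hard labels, Jensen's inequality for soft labels, matching of the regularizer | One stationarity condition, then nonnegativity of a variance |
| The sum over rounds | Log-determinants of an auxiliary sequence of matrices | Log-determinants of the algorithm's own matrices |

*Table 1: The steps of the two regret proofs.*

This paper gives a shorter proof of their regret theorem (see Table 1). The new step is to read the algorithm in the space of logits, where it becomes
$$\text{logits}=\text{leader's logits}+\nabla V(p).$$
Here $p$ is the predicted distribution and $V$ is a variance. Since $V$ is quadratic, the usual bound on the cost of a round with label $y$ equals exactly $V(p)-V(y)$. This is at most $V(p)$, and these terms sum to a logarithm.

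The other ingredients are known, and we prove them where they are used. Telescoping the minima of quadratics goes back to Azoury and Warmuth (2001) and Vovk (2001), and the log-determinant sum is as in Hazan et al. (2007). We obtain the surrogate bound by recognizing it as an inequality from density estimation, which compares the second moment of a log-likelihood ratio with its mean (see Yang and Barron, 1998).

One correction is needed. The arXiv version of Agarwal et al. gives the quadratic term of the surrogate the coefficient $1/(BR+\frac12\ln K)$. With that value the regret theorem is false (Appendix C). We use $1/(2BR+\ln K+2)$, which has the same order and is the value in Jézéquel et al. (2021). The regularizer, the choice of $\lambda$, the comparator class, the labels and the order of the bound are all as in the original theorem.

We know of no other proof of the theorem. The closest result is for the Gaussian Aggregating Forecaster of Jézéquel et al. (2021). Its analysis needs the same surrogate bound together with mixability, a self-concordance estimate and Gaussian integrals. Its regret has an extra term $dKB^2R^2$, and its predictions require sampling. For two classes, Xie et al. (2026) analyze a discounted AIOLI as optimistic Follow-The-Regularized-Leader, and Di Gennaro et al. (2026) speed up the mixture predictor.

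## 2. Problem setting and notation

Let $K\ge2$ and $B,R>0$. We write $\Delta_K$ for the probability simplex, $e_k$ for its vertices, $\mathbf 1$ for the all-ones vector, and $\|v\|_M^2=v^\top Mv$. For $z\in\mathbb R^K$ and $y\in\Delta_K$, the softmax and the logistic loss are
$$\sigma(z)_k=\frac{e^{z_k}}{\sum_j e^{z_j}},\qquad \ell(z,y)=-\sum_k y_k\ln\sigma(z)_k .$$
The loss has gradient $\sigma(z)-y$ and Hessian $C(\sigma(z))$, where $C(q)=\operatorname{diag}(q)-qq^\top$. For $q\in\Delta_K$, we view $v\in\mathbb R^K$ as the random variable $v_k$ with $k\sim q$. Then
$$\|v\|_{C(q)}^2=\operatorname{Var}_q(v)\le\mathbb E_q[v^2]\le\|v\|_\infty^2. \tag{1}$$

**Online multiclass logistic regression.** In round $t$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|_2\le R$, plays $z_t\in\mathbb R^K$, and then sees $y_t\in\Delta_K$. The comparator class $\mathcal W$ consists of the $K\times d$ matrices $W$ whose largest Euclidean row norm, $\|W\|_{2,\infty}$, is at most $B$. The regret is
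$$\operatorname{Regret}(W)=\sum_{t=1}^T\big(\ell(z_t,y_t)-\ell(Wx_t,y_t)\big).$$

Stack the rows of $W$ into $w\in\mathbb R^n$, where $n=Kd$. Then $Wx_t=X_tw$ with $X_t=I_K\otimes x_t^\top$, and
$$\|X_tv\|_\infty\le R\|v\|_2\quad\text{for all }v\in\mathbb R^n. \tag{2}$$
Every $W\in\mathcal W$ satisfies $\|X_tw\|_\infty\le BR$ and $\|w\|_2^2\le KB^2$.

## 3. Main result

We first recall FOLKLORE. Set
$$\lambda=\frac{2R}{B},\qquad \gamma=\frac1{2BR+\ln K+2},\qquad p_t=\sigma(z_t).$$
As a function of the logits $u\in\mathbb R^K$, the surrogate loss of round $t$ is
$$\hat\ell_t(u)=\ell(z_t,y_t)+\langle p_t-y_t,\,u-z_t\rangle+\gamma\|u-z_t\|^2_{C(p_t)}.$$

**Lemma 1.** *If $\|u\|_\infty\le BR$, then $\hat\ell_t(u)\le\ell(u,y_t)$, whatever the value of $z_t$.*

The proof is in Appendix A. The regularized sum of the surrogates,
$$L_t(w)=\lambda\|w\|_2^2+\sum_{s\le t}\hat\ell_s(X_sw),$$
is a quadratic with Hessian $2A_t$, where
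$$A_t=\lambda I+\gamma\sum_{s\le t}H_s,\qquad H_s=X_s^\top C(p_s)X_s .$$
Let $D_t$ be the block-diagonal part of $A_t^{-1}$, with $K$ blocks of size $d\times d$. The improper regularizer of Agarwal et al. is
$$\phi_t(w)=\frac1K\sum_k\ell(X_tw,e_k)+\Big\langle w,\ \frac1KX_t^\top\mathbf 1-\frac12A_{t-1}D_{t-1}X_t^\top\mathbf 1\Big\rangle .$$

> **Algorithm 1: FOLKLORE** (Agarwal et al., 2021, with the corrected $\gamma$)
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and let $w_t$ minimize $L_{t-1}+\phi_t$ over $\mathbb R^n$.
> 2. Play $z_t=X_tw_t$.
> 3. Observe $y_t$ and form $L_t$.

**Theorem 2.** *For every sequence of examples and every $W\in\mathcal W$, Algorithm 1 satisfies*
$$\operatorname{Regret}(W)\le 2KBR+\big(BR+\tfrac12\ln K+1\big)\,dK\ln(1+T).$$
*For $T\ge2$ this is $O((BR+\ln K)\,dK\ln T)$.*

The correction does not affect the running time established by Agarwal et al. We restate it here and include a proof in Appendix B. It plays no part in the proof of Theorem 2.

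**Theorem 3.** *For $\epsilon\in(0,1)$, a vector $\hat z_t$ with $\|\hat z_t-z_t\|_2^2\le\epsilon$ can be computed in time*
$$O\Big(d^2K^3+K^2(1+BR)\ln\frac{1+BR}{\epsilon}\Big)$$
*per round.*

### 3.1 Analysis

Let $m_t$ be the regularized leader, that is, the minimizer of $L_{t-1}$. Then
$$L_{t-1}(v)=\min L_{t-1}+\|v-m_t\|_{A_{t-1}}^2 . \tag{3}$$
Put $S_t=X_tA_{t-1}^{-1}X_t^\top$, and define a quadratic function of $q\in\mathbb R^K$ by
$$V_t(q)=\tfrac14\operatorname{Tr}\big(S_tC(q)\big)=\tfrac14\sum_k[S_t]_{kk}\,q_k-\tfrac14\|q\|_{S_t}^2 .$$
On the simplex it is a variance: $V_t(q)=\frac14\mathbb E_{k\sim q}\|e_k-q\|_{S_t}^2\ge0$. The next lemma, also proved in Appendix A, rewrites the stationarity condition for $w_t$. It is all we need to know about $\phi_t$.

**Lemma 4.** *The prediction of Algorithm 1 satisfies*
$$z_t=X_tm_t+\nabla V_t(p_t). \tag{4}$$

**Proof of Theorem 2.** Fix a round. Write $A=A_{t-1}$ and omit the index $t$ from $X,S,V,m,z,p,y$. For every $v\in\mathbb R^n$,
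$$
\begin{aligned}
L_t(v)-\min L_{t-1}-\ell(z,y)
&\ge\|v-m\|_A^2+\langle p-y,\,Xv-z\rangle\\
&\ge\langle y-p,\,z-Xm\rangle-\tfrac14\|y-p\|_S^2\\
&=V(y)-V(p)\ \ge\ -V(p).
\end{aligned}\tag{5}
$$
The first line uses (3) and drops the quadratic term of $\hat\ell_t$. The second minimizes over $v$, the minimum being at $v=m+\frac12A^{-1}X^\top(y-p)$. By (4), the second line is the exact Taylor expansion of $V(y)-V(p)$ at $p$, which gives the third.

Since $V(p)=\frac14\operatorname{Tr}(A_{t-1}^{-1}H_t)$, we have shown that
$$\ell(z_t,y_t)\le\min L_t-\min L_{t-1}+\tfrac14\operatorname{Tr}(A_{t-1}^{-1}H_t).$$
Sum over $t$. We have $\min L_0=0$, and Lemma 1 gives $\min L_T\le L_T(w)\le\lambda\|w\|_2^2+\sum_t\ell(X_tw,y_t)$. Hence
$$\operatorname{Regret}(W)\le\lambda\|w\|_2^2+\frac14\sum_{t=1}^T\operatorname{Tr}(A_{t-1}^{-1}H_t).$$

By (1) and (2), $\gamma H_t\preceq\gamma R^2I\preceq\lambda I\preceq A_{t-1}$. So the eigenvalues of $\gamma A_{t-1}^{-1}H_t$ lie in $[0,1]$, where $s\le2\ln(1+s)$. Therefore
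$$\gamma\operatorname{Tr}(A_{t-1}^{-1}H_t)\le2\ln\det(I+\gamma A_{t-1}^{-1}H_t)=2\ln\frac{\det A_t}{\det A_{t-1}}.$$
These terms telescope, and $A_T\preceq(1+T)\lambda I=(1+T)A_0$. We conclude that
$$\operatorname{Regret}(W)\le\lambda\|w\|_2^2+\frac n{2\gamma}\ln(1+T). \tag{6}$$
Substituting $\|w\|_2^2\le KB^2$ and $n=Kd$ proves the theorem. ∎

**Remark 5.** Suppose the learner plays a $z_t$ that satisfies (4) only up to a residual $r_t$, and builds its surrogate at that point. Then (5) loses at most $|\langle y_t-p_t,r_t\rangle|\le2\|r_t\|_\infty$, and nothing else changes. The regret bound grows by at most $2\sum_t\|r_t\|_\infty$.

## 4. Applications

Agarwal et al. ask whether the factor $dK$ can be replaced by the algebraic dimension of the comparator class, and note that their linearization lemma is the obstacle. Equation (4) makes sense for any matrices $X_t$, so we can take it as the definition of the prediction.

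**Corollary 6.** *Let $\mathcal E$ be an $n$-dimensional linear subspace of $\mathbb R^{K\times d}$. For suitable matrices $X_t\in\mathbb R^{K\times n}$, the learner that plays the solution of (4) satisfies, for all $W\in\mathcal W\cap\mathcal E$,*
$$\operatorname{Regret}(W)\le 2nBR+\big(BR+\tfrac12\ln K+1\big)\,n\ln(1+T).$$

**Proof.** John's theorem (John, 1948) states that every $n$-dimensional normed space has a basis $E_1,\dots,E_n$ with
$$\Big\|\sum_iv_iE_i\Big\|\le\|v\|_2\le\sqrt n\,\Big\|\sum_iv_iE_i\Big\|\quad\text{for all }v\in\mathbb R^n.$$
Apply it to $(\mathcal E,\|\cdot\|_{2,\infty})$, and let $X_t$ have columns $E_ix_t$. Then (2) holds, and a comparator $W=\sum_iw_iE_i$ has $X_tw=Wx_t$ and $\|w\|_2^2\le nB^2$. Equation (4) has a unique solution by Appendix B. The derivation of (6) used only (2), (4) and $\|X_tw\|_\infty\le BR$, so (6) gives the claim. ∎

Given the basis, a round costs $O(Kn(d+n+K))$ plus the iterations of Appendix B. The basis is chosen once, and we do not analyze the cost of finding it. Any Frobenius-orthonormal basis also works, with $2KBR$ in place of $2nBR$.

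## 5. Conclusion and future work

The regret bound for FOLKLORE follows from a scalar inequality, the nonnegativity of a variance, and a log-determinant sum. Once the algorithm is written as (4), its block structure plays no role. The factor $BR$ in front of $\ln T$ enters only through Lemma 1. This argument does not settle whether it can be made logarithmic at a comparable running time.

## Appendix A. Omitted proofs

**Proof of Lemma 1.** For every real $s$,
$$e^{-s}-1+s\ge\frac{s^2}{2+\max(s,0)}. \tag{7}$$
For $s\le0$ this follows from the exponential series. For $s\ge0$ it is equivalent to $(2+s)e^{-s}+s-2\ge0$. The left side vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.

Omit the index $t$ and let $a_k=\ln\big(p_k/\sigma(u)_k\big)$. Then $\ell(u,y)-\ell(z,y)=\langle y,a\rangle$ and $\mathbb E_p[e^{-a}]=1$. Also $a$ differs from $z-u$ by a multiple of $\mathbf 1$, which affects neither $\langle p-y,\cdot\rangle$ nor $\operatorname{Var}_p$. Hence
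$$\ell(u,y)-\hat\ell(u)=\mathbb E_p[a]-\gamma\operatorname{Var}_p(a)\ge\mathbb E_p\big[e^{-a}-1+a-\gamma a^2\big].$$
The right side is nonnegative by (7), because $a_k\le-\ln\sigma(u)_k\le2BR+\ln K$. ∎

**Proof of Lemma 4.** Write $A=A_{t-1}$ and $D=D_{t-1}$, and omit the index $t$ from $X,S,m,z,p$. The two terms $\frac1KX^\top\mathbf 1$ in $\nabla\phi_t$ cancel. By (3), the stationarity condition for $w_t$ is therefore
$$2A(w_t-m)+X^\top p-\tfrac12ADX^\top\mathbf 1=0.$$
Multiplying by $\frac12XA^{-1}$ gives $z-Xm=\frac14XDX^\top\mathbf 1-\frac12Sp$. Since $X=I_K\otimes x_t^\top$, the matrix $XDX^\top$ is the diagonal part of $S$. So the right side equals $\nabla V_t(p)$. ∎

## Appendix B. Efficient implementation of Algorithm 1

We prove Theorem 3 by preconditioned gradient descent, following Agarwal et al.

**Forming the equation.** We have $m_t=-\frac12A_{t-1}^{-1}G_{t-1}$, where the linear coefficient $G_t$ of $L_t$ obeys
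$$G_0=0,\qquad G_t=G_{t-1}+X_t^\top\big(p_t-y_t-2\gamma C(p_t)z_t\big). \tag{8}$$
The recursion printed by Agarwal et al. omits the last term. Algorithm 1 follows their definition by surrogate losses, which is the one they analyze.

Since $C(p)=\sum_kp_k(e_k-p)(e_k-p)^\top$, we can maintain $A_t^{-1}$ by $K$ rank-one updates. Thus $S=S_t$ and $c=X_tm_t+\frac14(S_{kk})_{k\le K}$ cost $O(Kn^2+K^2n)$ per round, which is $O(d^2K^3)$ when $n=Kd$. Equation (4) reads $z=c-\frac12S\sigma(z)$.

**Solving it.** Let $\rho=R^2/(2\lambda)=BR/4$ and $Q=(S/2)^{1/2}$. By (2), $S_{kk}\le2\rho$, so the rows and columns of $Q$ have length at most $\sqrt\rho$. By (1), the function
$$\psi(v)=\tfrac12\|v\|_2^2+\ln\sum_ke^{(c+Qv)_k}$$
has Hessian between $I$ and $(1+\rho)I$. Its minimizer satisfies $v^*=-Q\sigma(c+Qv^*)$. Hence $\|v^*\|_2\le\sqrt\rho$, and $c+Qv^*$ solves (4). Conversely, any solution $z$ makes $-Q\sigma(z)$ a stationary point of $\psi$, so the solution is unique.

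Run gradient descent on $\psi$ from $v^0=0$ with step $1/(1+\rho)$. Each step contracts distances by a factor $\rho/(1+\rho)\le e^{-1/(1+\rho)}$. In terms of $z^j=c+Qv^j$, a step is
$$z^{j+1}=z^j-\frac{r^j}{1+\rho},\qquad r^j=Q\nabla\psi(v^j)=z^j-c+\tfrac12S\sigma(z^j).$$
This costs $O(K^2)$ and does not require $Q$. After $j$ steps,
$$\|z^j-z_t\|_\infty\le\rho\,e^{-j/(1+\rho)},\qquad\|r^j\|_\infty\le\rho(1+\rho)\,e^{-j/(1+\rho)}.$$
When $X_t=I_K\otimes x_t^\top$ we have $S\preceq2\rho I$, so the first bound also holds in the Euclidean norm. This proves Theorem 3. By the second bound and Remark 5, stopping after $O((1+BR)\ln((2+BR)T))$ steps in each round adds $O(1)$ to the regret bound. ∎

## Appendix C. Failure of the printed coefficient

**Proposition 7.** *Let $K=2$ and $d=B=R=1$. Run Algorithm 1 with $\gamma=1/(BR+\frac12\ln K)$. For every $T=5N$, some sequence of examples forces regret at least $T/150$.*

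**Proof.** For $W=(W_1,W_2)^\top$, put $\theta=(W_1-W_2)/2$. The loss on an example $(x,y)$ is $\ln(2\cosh\theta x)-(y_1-y_2)\theta x$. Each $A_t$ is invariant under swapping the two classes, so the linear term of $\phi_t$ involves only $W_1+W_2$. The learner's $\theta$ therefore minimizes $\ln\cosh(\theta x_t)$ plus the part of $L_{t-1}$ that depends on $\theta$.

First present $N$ examples with $x=1$ and $y=(\frac12,\frac12)$. The learner stays at $\theta=0$, and the surrogates add $\gamma N\theta^2$.

Then present $4N$ examples with $x=\frac14$ and $y=e_1$. After $j$ of them, write the $\theta$-part of the quadratic as $\alpha_j(\theta-\mu_j)^2$ plus a constant, so that $\mu_0=0$ and $\alpha_j\ge\gamma N$. The $j$-th prediction $\theta_j$ lies between $0$ and $\mu_{j-1}$. Let $g_j$ and $h_j$ be the first two derivatives of the loss at $\theta_j$. Then
$$\alpha_j=\alpha_{j-1}+\gamma h_j,\qquad\alpha_j\mu_j=\alpha_{j-1}\mu_{j-1}+\gamma h_j\theta_j-g_j/2 .$$
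Since $-\frac14\le g_j\le0$ whenever $\theta_j\ge0$, induction gives $0\le\mu_j\le j/(8\gamma N)$. The learner's total loss is thus at least
$$T\ln2-\frac14\sum_{j=1}^{4N}\mu_{j-1}\ge T\ln2-\frac N{4\gamma}.$$
By $\ln\cosh s\le s^2/2$, the comparator $W=(1,-1)^\top$ has total loss at most
$$T\ln2+\frac N2+4N\Big(\frac1{32}-\frac14\Big)=T\ln2-\frac{3N}8 .$$
As $1/(4\gamma)<0.34$, the regret exceeds $0.035N>T/150$. ∎

Omitting the last term of (8) only deletes $\gamma h_j\theta_j$ from the recursion for $\mu_j$. The same example therefore applies to that reading of the printed algorithm.
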